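\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BU}{\mathit{BU}}
\newcommand{\CU}{\mathit{CU}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newenvironment{restated}[2]{\par\noindent\textsc{#1~\ref{#2}.}\ \itshape}{\par\medskip}

\title{Computing Cooperative Equilibria:\\ A Faster Search and a Complexity Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People often cooperate in games where Nash equilibrium says that they should not. Rong and Halpern introduced \emph{perfect cooperative equilibrium} (PCE) and \emph{max-PCE} (M-PCE) to account for this, and proved that both can be computed in polynomial time in 2-player games. For an $n\times m$ game with $n\le m$, their algorithm solves $n+m$ linear programs and then makes a search of $\Theta(n^2m^2)$ unit-cost algebraic steps. Keeping the same linear programs, we reduce the search to $O(n^2m\log^5 m)$ steps, or $O(n^2m\log m)$ expected steps with randomization. We then determine how far their theorem extends to a fixed number $k\ge3$ of players. The answer depends on how many players are \emph{unrestricted}, the others having boundedly many actions or, more generally, bounded rank. With at most one unrestricted player, the theorem continues to hold. With two, deciding whether a PCE exists is coNP-complete. With three or more, it is complete for the universal theory of the reals. Finally, for fixed $k\ge3$ and payoffs in $[0,1]$, the smallest constant additive error with which a M-PCE can be approximated in polynomial time is exactly $1-k^{-k}$, unless $\mathrm{NP}=\mathrm{RP}$.
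\end{abstract}

\section{Introduction}
A player in a Nash equilibrium (NE) never passes up a profitable deviation. Real players frequently do. In the version of Prisoner's Dilemma in Table~\ref{tab:pd}, defecting is strictly dominant, and yet mutual cooperation is a familiar outcome.

\begin{table}[htb]
\centering
\begin{tabular}{c|cc}
 & Cooperate & Defect\\ \hline
Cooperate & $(4,4)$ & $(0,6)$\\
Defect & $(6,0)$ & $(2,2)$
\end{tabular}
\caption{A Prisoner's Dilemma}\label{tab:pd}
\end{table}

\citet{RH14} explain such behavior by giving each player $i$ a benchmark $\BU_i$, the most she can get if she chooses a strategy and everyone else best responds. In Table~\ref{tab:pd} both benchmarks are 2. A strategy profile is a \emph{perfect cooperative equilibrium} (PCE) if it meets every benchmark. Some games have no PCE, but every game has a \emph{max-PCE} (M-PCE), which maximizes the smallest gain of any player over her benchmark. In our example the M-PCE is mutual cooperation.

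The main computational theorem of Rong and Halpern is that, in 2-player games, one can decide whether a PCE exists and find a Pareto-optimal M-PCE in polynomial time. Their algorithm computes the benchmarks by linear programming and then searches through every $2\times2$ subgame. This invites three questions. Is the exhaustive search necessary? Since PCE and M-PCE are defined for any number of players, does the theorem hold for more than two? And where it does not, can a M-PCE at least be approximated?

The exhaustive search is not necessary. For an $n\times m$ game with $n\le m$, it takes $\Theta(n^2m^2)$ steps, where a step is the solution of an algebraic problem of constant size. We replace it by a deterministic search with $O(n^2m\log^5m)$ steps, and by a randomized one with $O(n^2m\log m)$ expected steps. The idea is that, once two rows are chosen, all the columns can be handled together by means of one polytope in $\R^3$. The saving is in the search alone; the linear programs are the same as before.

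For the second question, fix the number $k\ge3$ of players. Suppose that $\ell$ of them are unrestricted, while each of the others has bounded \emph{rank}. A player has bounded rank if, for example, she has boundedly many actions, or if her action is a number and all payoffs are polynomials of bounded degree in that number. Theorem~\ref{thm:main} shows that there are three cases.
\begin{itemize}
\item If $\ell\le1$, we can decide whether a PCE exists, and find a Pareto-optimal M-PCE, in polynomial time.
\item If $\ell=2$, deciding whether a PCE exists is coNP-complete. Finding a M-PCE is NP-hard, and can be done exactly in polynomial time with an NP oracle.
\item If $\ell\ge3$, deciding whether a PCE exists is complete for $\AR$, the class of problems reducible to the universal theory of the reals.
\end{itemize}
Thus, unless $\mathrm P=\mathrm{NP}$, we know exactly which of these classes the theorem of Rong and Halpern extends to. Adding a third player who has only one action is already enough to make the problem hard.

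The third question also has an exact answer. Suppose that payoffs lie in $[0,1]$. Let each player pick one of the $k$ players at random and play her own part in that player's favorite outcome. This crude rule approximates a M-PCE with additive error $1-k^{-k}$. We prove that, for fixed $k\ge3$, no polynomial-time algorithm guarantees a smaller constant unless $\mathrm{NP}=\mathrm{RP}$. Under that assumption, the best achievable error jumps from $0$ with two players to $26/27$ with three.

Section~\ref{sec:defs} reviews the definitions. Section~\ref{sec:two} treats 2-player games, Section~\ref{sec:many} treats $k$-player games, and Section~\ref{sec:approx} treats approximation. Section~\ref{sec:related} compares our results and methods with earlier work. The more technical proofs are in the appendix.

\section{PCE and M-PCE}\label{sec:defs}
We work with finite normal-form games $G=(N,A,u)$, where $N=\{1,\dots,k\}$ and $A=A_1\times\dots\times A_k$. The number $k\ge2$ is a constant throughout, and the input lists all the payoffs $u_i(a)$ as rational numbers. A strategy is a distribution over a player's actions. Players randomize independently, and $U_i(s)$ is the expected payoff of player $i$ under the profile $s$. We write $U(s)=(U_1(s),\dots,U_k(s))$ and compare vectors coordinatewise. A profile $s$ is \emph{Pareto-optimal} if $U(s')\ge U(s)$ implies $U(s')=U(s)$.

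\begin{defn}[\citealp{RH14}]
Let $E_i$ be the set of profiles in which everyone but $i$ best responds, that is,
\[
E_i=\{s: U_j(s)\ge U_j(a_j,s_{-j})\text{ for all }j\ne i\text{ and }a_j\in A_j\}.
\]
Put $\BU_i=\max_{s\in E_i}U_i(s)$, $\alpha(s)=\min_i(U_i(s)-\BU_i)$, and $\alpha^*=\max_s\alpha(s)$. The profile $s$ is a \emph{PCE} if $\alpha(s)\ge0$, and a \emph{M-PCE} if $\alpha(s)=\alpha^*$.
\end{defn}

The set $E_i$ is compact and contains every NE, so these maxima exist. We call $s$ an \emph{$\epsilon$-approximate M-PCE} if $\alpha(s)\ge\alpha^*-\epsilon$. It is convenient to have one objective that also takes care of Pareto optimality.

\begin{defn}
Given $b\in\R^k$, the \emph{score} of $v\in\R^k$ is the pair $(\min_i(v_i-b_i),\ \sum_iv_i)$. Scores are ordered lexicographically. The score of a profile $s$ is that of $U(s)$, and $s$ is \emph{$b$-optimal} if no profile has a higher score.
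\end{defn}

A $b$-optimal profile exists by compactness. It is Pareto-optimal, since raising a coordinate of $v$ raises the score. So a $\BU$-optimal profile is a Pareto-optimal M-PCE, and it is a PCE if the game has one.

The following lemma is a standard consequence of linear programming; see \citet[Lemma 5.1]{RH14} for $k=2$, and \citet{HHMS08} for the same argument with more players.

\begin{lem}\label{lem:support}
For every profile $s$ there is a profile $s'$ with $U(s')\ge U(s)$ in which each player uses at most $k$ actions.
\end{lem}
\begin{proof}
Fix a player $j$. Maximize $U_k(s_j',s_{-j})$ over the strategies $s_j'$ such that $U_i(s_j',s_{-j})=U_i(s)$ for all $i<k$. This is a bounded linear program with nonnegative variables and $k$ equations, one of which says that the probabilities sum to 1. The strategy $s_j$ is feasible, and a basic optimal solution has at most $k$ nonzero entries. Replace $s_j$ by that solution, and repeat for each player.
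\end{proof}

\begin{exmp}\label{ex:public}
\textit{A public goods game:} Each player contributes $a_j\in\{0,\dots,M\}$, and $u_i(a)=\frac{\gamma}{k}\sum_ja_j-a_i$, where $1<\gamma<k$. Contributing nothing is strictly dominant, so $\BU_i=0$. The payoffs sum to $(\gamma-1)\sum_j a_j$, so the only M-PCE has everyone contribute $M$. \hfill$\Box$
\end{exmp}

\begin{exmp}\label{ex:bystander}
\textit{A bystander:} In Table~\ref{tab:by}, players 1 and 2 choose the row and column, player 3 has a single action, and $|h|\le1/10$. If $h<0$, then $\bot$ is strictly dominant, $\BU=(1,1,0)$, and $(\bot,\bot)$ is a PCE. If $h\ge0$, then $(a,a)\in E_3$, so $\BU=(1,1,1)$ and there is no PCE. The bystander does nothing, but her benchmark depends on which equilibria the others have. \hfill$\Box$
\end{exmp}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cc}
 & $a$ & $\bot$\\ \hline
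$a$ & $(\frac12+h,\frac12+h,1)$ & $(\frac12,\frac12,0)$\\
$\bot$ & $(\frac12,\frac12,0)$ & $(1,1,0)$
\end{tabular}
\caption{A game with a bystander}\label{tab:by}
\end{table}

\section{The Complexity of Finding a PCE and M-PCE in 2-Player Games}\label{sec:two}
In this section the game has $n$ rows and $m$ columns, with $2\le n\le m$. The two benchmarks can be found by solving $n+m$ linear programs, one for each action that might serve as the best response \citep{CS06,RH14}. What remains is to find a $\BU$-optimal profile.

Like Rong and Halpern, we charge one \emph{step} for an algebraic problem of constant size. This covers arithmetic, comparisons, finding the roots of a polynomial of constant degree, and hence deciding or solving a first-order formula of constant length over the reals. In particular, a game of constant size takes $O(1)$ steps.

We begin with a fast test for games with two rows.

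\begin{lem}\label{lem:test}
Given a $2\times m$ game and numbers $p$ and $q$, each of the following can be decided in $O(m\log m)$ steps:
\begin{enumerate}
\item[(S)] Is there a profile $s$ with $U_1(s)>p$ and $U_2(s)>q$?
\item[(W)] Is there a profile $s$ with $U_1(s)>p$ and $U_2(s)\ge q$?
\end{enumerate}
The same holds with $U_1$ and $U_2$ interchanged.
\end{lem}
\begin{proof}
Let $f_j(t)$ and $g_j(t)$ be the values of $U_1-p$ and $U_2-q$ when the first row has probability $t$ and column $j$ is played. These are affine functions of $t$. Call $t\in[0,1]$ \emph{blocked} if no strategy $y$ of player 2 completes it to a profile of the required kind. The answer is ``no'' iff every $t$ is blocked. Define
\[
I(t)=\{\lambda\in[0,1]:\ \lambda f_j(t)+(1-\lambda)g_j(t)\le0\text{ for all }j\}.
\]
For (S), the minimax theorem shows that $t$ is blocked iff $I(t)\ne\emptyset$. For (W), $t$ is blocked if $\max_jg_j(t)<0$. Otherwise, the program of maximizing $f(t)\cdot y$ over strategies $y$ with $g(t)\cdot y\ge0$ is feasible, and by duality its value is $\min_{\mu\ge0}\max_j(f_j(t)+\mu g_j(t))$. Putting $\lambda=1/(1+\mu)$, we see that, for (W), $t$ is blocked iff $\max_jg_j(t)<0$ or $I(t)$ contains a positive number.

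Each inequality in the definition of $I(t)$ is affine in the three quantities $t$, $\lambda$, and $t\lambda$. So there is a polytope $K$, cut out of $[0,1]^3$ by $m$ half-spaces, such that
\[
\lambda\in I(t)\iff(t,\lambda,t\lambda)\in K.
\]
The intersection of $O(m)$ half-spaces in $\R^3$ has $O(m)$ vertices, edges and faces, and can be computed in $O(m\log m)$ steps \citep{PM79}. Cover the boundary of $K$ by $O(m)$ possibly degenerate triangles contained in $K$. (If $K$ has empty interior, its boundary is all of $K$.)

For fixed $t$, the points $(t,\lambda,t\lambda)$ form a line $L_t$. If $I(t)\neq\emptyset$, the point of $L_t$ with $\lambda=\max I(t)$ lies on the boundary of $K$. Hence $I(t)\ne\emptyset$ iff $L_t$ meets one of the triangles, and $I(t)$ contains a positive number iff $L_t$ meets one of them at a point with $\lambda>0$. For a single triangle, either condition is a formula of constant length in $t$. It therefore defines a union of $O(1)$ intervals, which can be found in $O(1)$ steps. The condition $\max_jg_j(t)<0$ defines one more interval, found in $O(m)$ steps.

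We have now written the set of blocked $t$ as a union of $O(m)$ intervals. We sort their endpoints, noting which are included, and check whether the union is $[0,1]$. The two payoff matrices were arbitrary, so they can be interchanged.
\end{proof}

The test can be turned into an optimization algorithm, by parametric search \citep{Meg83} or by the randomized method of \citet{Chan99}. Appendix~\ref{app:opt} gives the details.

\begin{lem}\label{lem:opt}
Given a $2\times m$ game and $b\in\R^2$, a $b$-optimal profile can be found deterministically in $O(m\log^5m)$ steps, and by an always correct randomized algorithm in $O(m\log m)$ expected steps.
\end{lem}

\begin{thm}\label{thm:two}
Given an $n\times m$ game and $b\in\R^2$, a $b$-optimal profile can be found deterministically in $O(n^2m\log^5m)$ steps, and by an always correct randomized algorithm in $O(n^2m\log m)$ expected steps. In particular, after solving $n+m$ linear programs, this many steps suffice to find a Pareto-optimal M-PCE, to decide whether a PCE exists, and to find one if so.
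\end{thm}
\begin{proof}
By Lemma~\ref{lem:support}, some $b$-optimal profile uses at most two rows. Apply Lemma~\ref{lem:opt} to each of the $\binom n2$ pairs of rows, and keep the profile with the highest score. For the last claim, take $b=\BU$.
\end{proof}

\citet[Theorem 4.2]{RH14} show that a Pareto-optimal M-PCE is also a \emph{cooperative equilibrium}, their variant of PCE that allows punishment. So the same bounds apply to that notion.

Can the search be made linear in the size of the game? There is an obstacle. The \emph{negative triangle problem} asks, given $n\times n$ matrices $w_1,w_2,w_3$ of integers in $[-W,W]$, where $W\ge2$, whether $w_1(i,j)+w_2(l,j)+w_3(i,l)<0$ for some $i,j,l$.

\begin{thm}\label{thm:triangle}
An instance of the negative triangle problem can be converted in $O(n^2)$ steps into a $(2n+2)\times(2n+2)$ game, with $O(\log W)$-bit payoffs and $\BU=(0,0)$, that has a PCE iff there is a negative triangle.
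\end{thm}

The proof is in Appendix~\ref{app:triangle}. Thus a search with $O(n^\tau)$ steps for $n\times n$ games, $\tau\ge2$, would detect negative triangles in $O(n^\tau)$ steps. That problem is closely tied to all-pairs shortest paths \citep{VW18}, and no nearly quadratic algorithm for it is known. We do not claim that the exponent 3 is optimal: \citet{AV26} have recently solved all-pairs shortest paths in time $O(n^{2.9995})$ for polynomially bounded integer weights.

\section{The Complexity of Finding a PCE and M-PCE in $k$-Player Games}\label{sec:many}
From here on, running times are measured on a Turing machine. Probabilities and benchmarks may be irrational, and we represent a real algebraic number by an integer polynomial and an isolating interval. The class $\ER$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals, and $\AR$ consists of their complements. It is known that $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$; see \citet{SS17}.

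Call a first-order formula over the reals \emph{low-dimensional} if it has a constant number of variables and quantifiers. It may contain any number of polynomial inequalities, with rational coefficients and degrees written in unary.

\begin{fact}[\citealp{Col75}; \citealp{BPR06}]\label{fact:qe}
Given a low-dimensional formula, one can in polynomial time compute an equivalent quantifier-free formula, decide whether some assignment to the free variables satisfies it, and, if so, output such an assignment in algebraic numbers.
\end{fact}

A constant number of algebraic parameters can be allowed in the formula, since each can be pinned down by one extra variable.

\subsection{Searching when the benchmarks are known}
We first observe that the search is not the source of any hardness.

\begin{lem}\label{lem:search}
For fixed $k$, the following can be computed in polynomial time:
\begin{enumerate}
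\item[(a)] a quantifier-free formula $\Phi(v)$ that holds iff $U(s)\ge v$ for some profile $s$;
\item[(b)] a $b$-optimal profile, given a vector $b$ of algebraic numbers.
\end{enumerate}
\end{lem}
\begin{proof}
There are polynomially many ways $T$ of choosing at most $k$ actions for each player. Let $\phi_T(\pi,v)$ say that the variables $\pi$ give the probabilities of a profile $s$ that is supported on $T$ and satisfies $U(s)\ge v$. The same $k^2$ variables serve for every $T$. By Lemma~\ref{lem:support}, the low-dimensional formula $\exists\pi\bigvee_T\phi_T(\pi,v)$ defines the set in (a), and Fact~\ref{fact:qe} removes its quantifiers.

For (b), consider the statement that $\Phi(v)$ holds and no $v'$ with $\Phi(v')$ has a higher score. It is low-dimensional, and the payoff vector of a $b$-optimal profile satisfies it. Compute a solution $v$, and then try each $T$ to find a profile $s$ with $U(s)\ge v$. This profile is $b$-optimal.
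\end{proof}

\subsection{Computing the benchmarks}
\begin{defn}
The \emph{slice} of a strategy $s_j$ is the vector of all the numbers $U_i(s_j,a_{-j})$, for $i\in N$ and $a_{-j}\in A_{-j}$. The \emph{rank} of player $j$ is the dimension of the span of the slices of her actions. Let $\cG(k,\ell,c)$ be the class of $k$-player games in which at most $\ell$ players have rank greater than $c$.
\end{defn}

A player with $c$ actions has rank at most $c$. So does a player whose action is a number, if every payoff is a polynomial of degree less than $c$ in that number. For instance, the game in Example~\ref{ex:public} is in $\cG(k,0,2)$, however large $M$ is. The class $\cG(k,k,c)$ contains all $k$-player games.

Let $V_i=\{U_i(s):s\in E_i\}$, so that $\BU_i=\max V_i$.

\begin{lem}\label{lem:cert}
Fix $k$ and $c\ge1$.
\begin{enumerate}
\item[(a)] Given $G\in\cG(k,1,c)$ and $i$, a low-dimensional formula defining $V_i$ can be computed in polynomial time.
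\item[(b)] Given $G\in\cG(k,2,c)$, $i$, and a string $w$, one can compute in polynomial time a low-dimensional formula defining a set $V_{i,w}$, in such a way that $V_i$ is the union of the sets $V_{i,w}$ over the strings $w$ of a polynomially bounded length.
\end{enumerate}
\end{lem}

Part (b) is the delicate one, because the two unrestricted players may need large supports. The point is that their strategies can be taken to be rational functions of a constant number of parameters. The string $w$ names the linear systems that define these functions. The proof is in Appendix~\ref{app:cert}.

\subsection{Games with a hard benchmark}
For the lower bounds, we replace the top left cell of Table~\ref{tab:by} by a whole game. A \emph{test} $H$ consists of action sets $A_1,A_2,A_3$ and two functions $h_1,h_2:A_1\times A_2\times A_3\to[-\frac1{10},\frac1{10}]$ with rational values, extended to strategies by taking expectations. It is \emph{solvable} if, for some strategy $z$ on $A_3$, the 2-player game with payoffs $h_1(\cdot,\cdot,z)$ and $h_2(\cdot,\cdot,z)$ has a NE in which both payoffs are nonnegative. The next lemma restates two known results in this language.

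\begin{lem}\label{lem:tests}
Deciding whether a test is solvable is $\ER$-hard. It is NP-hard even when $|A_3|=1$.
\end{lem}
\begin{proof}
\citet{GZ89} proved that it is NP-complete to decide whether a 2-player game has a NE giving both players at least a given number $r$. Subtracting $r$ and rescaling gives the second claim.

It is $\ER$-complete to decide whether given bilinear forms $q_1,\dots,q_d$ with integer coefficients have a common zero $(x,z)$ in which $x$ and $z$ are probability vectors (\citealp{Han19}; \citealp[Proposition 2]{BH20}). As in those papers, let $A_1$ and $A_3$ index the coordinates of $x$ and $z$, let $A_2=\{1,\dots,d\}\times\{\pm1\}$, and put $h_2(x,(e,\sigma),z)=\sigma q_e(x,z)$ and $h_1=-h_2$, rescaled. If $(x,z)$ is a common zero and $y$ is uniform, then $(x,y)$ is a NE with payoffs $(0,0)$, since every unilateral deviation yields 0. Conversely, a NE $(x,y)$ with nonnegative payoffs has $h_2=0$. Since player 2 best responds, $\max_e|q_e(x,z)|=0$.
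\end{proof}

Given $H$ and $k\ge3$, define a $k$-player game $\Gamma(H)$ as follows. Players 1 and 2 each get a new action $\bot$, and player 3 has the actions $A_3$. Their payoffs are
\[
(u_1,u_2,u_3)=\begin{cases}
(\frac12+h_1,\frac12+h_2,1)&\text{if neither player plays }\bot,\\
(\frac12,\frac12,0)&\text{if exactly one does},\\
(1,1,0)&\text{if both do}.
\end{cases}
\]
Each remaining player has one action and always gets 0.

\begin{lem}\label{lem:gadget}
In $\Gamma(H)$ we have $\BU_1=\BU_2=1$. Moreover, $\BU_3=1$ if $H$ is solvable, and $\BU_3=0$ otherwise.
\end{lem}
\begin{proof}
Players $3,\dots,k$ cannot affect their own payoffs. So any profile in which players 1 and 2 play $\bot$ is a NE, and $\BU_1=\BU_2=1$. If $(x,y,z)$ shows that $H$ is solvable, then it gives players 1 and 2 at least $\frac12$, which is what a switch to $\bot$ would give. It is therefore in $E_3$, and $\BU_3=1$.

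Conversely, suppose that $s\in E_3$ and $U_3(s)>0$. Then players 1 and 2 both avoid $\bot$ with positive probability. Let $x$ and $y$ be their strategies conditional on avoiding it, let $z=s_3$, and let $\rho>0$ be the probability that player 2 avoids it. Player 1 gets $\frac12+\rho h_1(a,y,z)$ from an action $a\ne\bot$, and at least $\frac12$ from $\bot$. Hence every action in the support of $x$ maximizes $h_1(\cdot,y,z)$, and the maximum is nonnegative. The same argument applies to player 2, so $H$ is solvable.
\end{proof}

\subsection{The trichotomy}
We can now classify all the classes $\cG(k,\ell,c)$. The case $k=2$ of part (a) is the theorem of \citet[Theorems 5.4--5.6]{RH14}.

\begin{thm}\label{thm:main}
Fix $k\ge2$, $0\le\ell\le k$, and $c\ge1$, and consider games in $\cG(k,\ell,c)$.
\begin{enumerate}
\item[(a)] If $k=2$ or $\ell\le1$, then in polynomial time one can decide whether a PCE exists and compute a Pareto-optimal M-PCE, which is a PCE if there is one.
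\item[(b)] If $k\ge3$ and $\ell=2$, then deciding whether a PCE exists is coNP-complete. A Pareto-optimal M-PCE can be computed in polynomial time with an NP oracle, and finding even a $\frac18$-approximate M-PCE is NP-hard.
\item[(c)] If $\ell\ge3$, then deciding whether a PCE exists is $\AR$-complete. With an $\ER$ oracle, an $\epsilon$-approximate M-PCE can be computed in time polynomial in the size of the game and $\log(1/\epsilon)$. Finding even a $\frac18$-approximate M-PCE is $\ER$-hard.
\end{enumerate}
The hardness results hold for games with payoffs in $[0,1]$.
\end{thm}
\begin{proof}
\emph{Part (a).} For $k=2$ the benchmarks are found by linear programming. For $\ell\le1$, Lemma~\ref{lem:cert}(a) gives a low-dimensional formula defining $\max V_i$, so Fact~\ref{fact:qe} yields $\BU_i$. Now apply Lemma~\ref{lem:search} with $b=\BU$. A PCE exists iff $\Phi(\BU)$ holds.

\emph{Upper bounds for existence.} If $\Phi(v)$ holds and $v'\le v$, then $\Phi(v')$ holds. Also, $\BU$ is the greatest element of $V_1\times\dots\times V_k$. Hence
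\begin{equation}\label{eq:exist}
G\text{ has a PCE}\iff\Phi(v)\text{ holds for all }v\in V_1\times\dots\times V_k.
\end{equation}
The right side says that $\Phi(U_1(s^1),\dots,U_k(s^k))$ holds for all $s^1\in E_1,\dots,s^k\in E_k$. Since $\Phi$ and the descriptions of the $E_i$ are quantifier-free, this is a universal sentence of polynomial length. So the problem is in $\AR$. If $\ell=2$, then by \eqref{eq:exist} and Lemma~\ref{lem:cert}(b), there is no PCE iff there are strings $w_1,\dots,w_k$ such that $\Phi$ fails somewhere on $V_{1,w_1}\times\dots\times V_{k,w_k}$. Given the strings, this is a low-dimensional sentence. So the problem is in coNP.

\emph{The algorithm in (b).} For nonempty $V_{i,w}$, let $\beta_w=\sup V_{i,w}$, so that $\BU_i=\max_w\beta_w$. By Fact~\ref{fact:qe}, we can test whether $V_{i,w}$ is empty and compute $\beta_w$ in polynomial time. In particular, $\beta_w$ is a root of an integer polynomial of polynomially bounded degree and bit size. Apply the root separation bound \citep[Chapter 10]{BPR06} to the product of two such polynomials. It shows that distinct numbers $\beta_w$ differ by more than $2^{-P}$, where $P$ is a fixed polynomial in the size of $G$.

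The question ``is $\beta_w\ge t$ for some $w$ with a given prefix?'' is in NP. Using it, we find by binary search a rational $t$ with $t\le\BU_i<t+2^{-P}$, and then, one bit at a time, a string $w$ with $\beta_w\ge t$. By separation, $\beta_w=\BU_i$. Having found all the benchmarks, we apply Lemma~\ref{lem:search}(b).

\emph{The algorithm in (c).} For rational $t$, the statement $\BU_i\ge t$ is an existential sentence. Binary search gives a rational vector $b$ with $|b_i-\BU_i|\le\epsilon/2$ for all $i$. For every profile $s$, the quantity $\min_i(U_i(s)-b_i)$ is within $\epsilon/2$ of $\alpha(s)$. So the $b$-optimal profile given by Lemma~\ref{lem:search}(b) is an $\epsilon$-approximate M-PCE.

\emph{Hardness.} The game $\Gamma(H)$ is in $\cG(k,3,1)$, and it is in $\cG(k,2,1)$ when $|A_3|=1$. By Lemma~\ref{lem:tests}, it suffices to show that each of our problems for $\Gamma(H)$ determines whether $H$ is solvable. Every outcome satisfies $u_1\le1-\frac25u_3$, so every profile satisfies
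\begin{equation}\label{eq:trade}
U_1(s)\le1-\tfrac25U_3(s).
\end{equation}

Suppose that $H$ is not solvable. By Lemma~\ref{lem:gadget}, a profile in which players 1 and 2 play $\bot$ is a PCE. Thus $\alpha^*\ge0$, and every $\frac18$-approximate M-PCE has $U_1\ge\frac78=0.875$.

Suppose instead that $H$ is solvable. Then $\BU_1=\BU_3=1$, so \eqref{eq:trade} rules out a PCE. A profile showing that $H$ is solvable has $U_1,U_2\ge\frac12$ and $U_3=1$, so $\alpha^*\ge-\frac12$. Every $\frac18$-approximate M-PCE therefore has $U_3\ge\frac38$, and hence $U_1\le0.85$ by \eqref{eq:trade}.

So a PCE exists iff $H$ is not solvable. Moreover, evaluating $U_1$ to within $0.01$ at a $\frac18$-approximate M-PCE tells the two cases apart.
\end{proof}

Rong and Halpern point out that their 2-player benchmark could be extended to more players in several ways. The choice matters for complexity. Following \citet{CK11}, let $\CU_i$ be the maximum of $\sum_a\mu(a)u_i(a)$ over the distributions $\mu$ on $A$ such that
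\[
\sum_{a_{-j}}\mu(a_j,a_{-j})\bigl(u_j(a_j,a_{-j})-u_j(a_j',a_{-j})\bigr)\ge0
\quad\text{for all }j\ne i\text{ and }a_j,a_j'\in A_j.
\]
This is what $i$ can get if she can also send the others correlated recommendations. Every profile in $E_i$ gives a feasible $\mu$, so $\CU_i\ge\BU_i$. For $k=2$ equality holds: conditional on each of the other player's actions, $\mu$ is a profile in $E_i$. Since $\CU_i$ is the value of a linear program, Lemma~\ref{lem:search} gives an extension of the 2-player theorem that needs no assumption on ranks.

\begin{cor}
Fix $k$. If $\BU$ is replaced by $\CU$ in the definitions of PCE and M-PCE, then the conclusion of Theorem~\ref{thm:main}(a) holds for all $k$-player games.
\end{cor}

\section{Approximating a M-PCE}\label{sec:approx}
We return to the original benchmarks. The constant $\frac18$ in Theorem~\ref{thm:main} came from making one benchmark hard to compute. By making all $k$ of them hard, we obtain the exact threshold for general games.

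\begin{thm}\label{thm:approx}
Fix $k\ge3$, and consider $k$-player games with payoffs in $[0,1]$.
\begin{enumerate}
\item[(a)] A $(1-k^{-k})$-approximate M-PCE can be found with one pass over the payoff table.
\item[(b)] If an $\epsilon$-approximate M-PCE can be found in polynomial time for some constant $\epsilon<1-k^{-k}$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{thm}
\begin{proof}
For (a), let $a^i$ be an action profile that maximizes $u_i$. Let $s$ be the profile in which each player $j$ picks $i$ uniformly at random and plays $a^i_j$. Then $a^i$ occurs with probability at least $k^{-k}$. For every profile $s'$ and player $i$, it follows that
\[
U_i(s')-U_i(s)\le(1-k^{-k})u_i(a^i)\le1-k^{-k}.
\]
Hence $\alpha^*-\alpha(s)\le1-k^{-k}$.

For (b), fix a rational $\delta>0$ with $3\delta<1-k^{-k}-\epsilon$. We first show that the assumed algorithm yields a polynomial-time \emph{elimination procedure}. Given Boolean formulas $\varphi_1,\dots,\varphi_k$, this procedure outputs an index. If exactly one of the formulas is satisfiable, the output is not the index of that formula.

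By Lemma~\ref{lem:tests}, we can construct tests $H_i$ such that $H_i$ is solvable iff $\varphi_i$ is satisfiable. Obtain $G_i$ from $\Gamma(H_i)$ by multiplying the payoffs of players 1 and 2 by $\delta$, and then renaming the players so that $i$ takes the role of player 3. Rescaling does not change best responses. So, by Lemma~\ref{lem:gadget}, the benchmark of $i$ in $G_i$ is 1 if $\varphi_i$ is satisfiable and 0 otherwise. All other players in $G_i$ have payoffs in $[0,\delta]$.

Combine these into one game $G$. Each player chooses a \emph{label} $i\in\{1,\dots,k\}$ together with one of her actions in $G_i$. If all the labels are $i$, the payoffs are those of $G_i$. If the labels are not all equal, everyone gets 0. Let $\pi_i(s)$ be the probability under $s$ that all the labels are $i$. We claim that in $G$,
\begin{equation}\label{eq:bu}
\BU_i=1\ \text{ if $\varphi_i$ is satisfiable},\qquad \BU_i\le\delta\ \text{ otherwise}.
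\end{equation}
If $\varphi_i$ is satisfiable, let everyone choose label $i$ and play a profile that attains $i$'s benchmark in $G_i$. A player who changes her label gets 0, so this profile is in $E_i$. Now suppose that $\varphi_i$ is unsatisfiable, and let $s\in E_i$. If $\pi_i(s)>0$, condition each player's strategy on her choosing label $i$. In the resulting profile of $G_i$, every $j\ne i$ best responds. Indeed, any gain available to $j$ in $G_i$ would give her $\pi_i(s)$ times that gain in $G$, if she changed only her conditional strategy. So $i$ gets 0 on the event that all labels are $i$. She gets at most $\delta$ off this event, which proves \eqref{eq:bu}.

Let $s$ be an $\epsilon$-approximate M-PCE of $G$, and suppose that $\varphi_i$ is the only satisfiable formula. By \eqref{eq:bu}, a profile that gives $i$ a payoff of 1 shows that $\alpha^*\ge-\delta$. Therefore
\[
\pi_i(s)+\delta\ \ge\ U_i(s)\ \ge\ 1-\delta-\epsilon,
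\]
and so $\pi_i(s)>k^{-k}+\delta$. On the other hand, the $k$ label probabilities of any one player sum to 1, so their product is at most $k^{-k}$. Thus $\prod_j\pi_j(s)\le(k^{-k})^k$, and $\pi_j(s)\le k^{-k}$ for some $j$. The procedure evaluates each $\pi_j(s)$ to within $\delta/3$ and outputs an index with the smallest estimate. This index is not $i$.

\citet{VV86} proved that $\mathrm{NP}=\mathrm{RP}$ if satisfiability can be decided in polynomial time for formulas promised to have at most one satisfying assignment. Let $\varphi$ be such a formula. We go through its variables in order, keeping a list of at most $k-1$ distinct assignments to the variables seen so far, and starting with the empty assignment. At each variable, we extend every assignment on the list in both ways. Then, while the list has at least $k$ members, we substitute $k$ of them into $\varphi$, run the elimination procedure on the resulting formulas, and delete the member that it names.

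If $\varphi$ has a satisfying assignment, then the prefix of that assignment is never deleted: whenever it is among the $k$ chosen members, it gives the only satisfiable formula. So we can decide whether $\varphi$ is satisfiable by checking the complete assignments left at the end. The procedure is called at most $k$ times for each variable, so the running time is polynomial.
\end{proof}

\section{Related Work}\label{sec:related}
The solution concepts, the 2-player algorithm, and its division into benchmarks and search are due to \citet{RH14}. We know of no later work that improves their algorithm or determines the complexity of PCE or M-PCE with more players. Each of the two stages has, however, been studied under other names.

Maximizing $\min_i(U_i(s)-b_i)$ amounts to computing the minmax value of a fictitious player with $k$ actions. \citet{HHMS08} solve this problem for fixed $k$ by enumerating small supports and applying a decision procedure for the reals. Lemma~\ref{lem:search} is their method with a tie-breaking rule added, and we do not claim it as new. For a $2\times n\times n$ game, their enumeration also examines $\Theta(n^4)$ subgames, although they give an $O(n^2)$ algorithm when the payoffs take only two values. Theorem~\ref{thm:two} computes this minmax value in $O(n^3\log^5n)$ steps for arbitrary payoffs. \citet{BH20} use small supports to show that the existence of a Pareto-optimal NE is in $\ER$, and our proof of membership in $\AR$ rests on the same idea.

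The benchmark $\BU_i$ is the optimistic value of a leadership game with $i$ as the leader \citep{vSZ10}. \citet{CS06} gave the linear programs for one follower, and \citet{BCG17} showed that the problem is NP-hard with two followers who play a NE. This hardness does not by itself settle our questions, since an algorithm might find a good profile without computing the benchmarks. The game $\Gamma(H)$ forces the profile to reveal a benchmark. Its fallback action $\bot$ is a familiar device from hardness proofs for NE \citep{GZ89,CS08,BH20}.

The fact that low rank permits small supports appears in \citet{LMM03} and \citet{SOP08}, and Lemma~\ref{lem:cert}(a) follows their reasoning. Lemma~\ref{lem:cert}(b) needs a different argument, since two of the supports are unbounded. Finally, the pruning of prefixes at the end of the proof of Theorem~\ref{thm:approx} is borrowed from the study of membership comparable sets; see \citet{Siv99}.

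\appendix
\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
\begin{restated}{Lemma}{lem:opt}
Given a $2\times m$ game and $b\in\R^2$, a $b$-optimal profile can be found deterministically in $O(m\log^5m)$ steps, and by an always correct randomized algorithm in $O(m\log m)$ expected steps.
\end{restated}
\begin{proof}
Subtract $b_i$ from the payoffs of player $i$, so that $b=(0,0)$.

\emph{The randomized algorithm.} Suppose that a profile has payoffs $p\le q$, in some order. Another profile has a higher score iff it satisfies one of
\[
U_1>p,\ U_2>p;\qquad U_1>q,\ U_2\ge p;\qquad U_2>q,\ U_1\ge p.
\]
So three uses of Lemma~\ref{lem:test} tell us whether a subgame can improve on a given profile.

If $m<112$, solve the game directly. Otherwise, split the columns into 16 groups of nearly equal size, and form the 120 subgames that consist of two groups. Each has at most $m/8+2\le m/7$ columns. By Lemma~\ref{lem:support}, one of them contains a profile that is optimal in the whole game. Go through the subgames in uniformly random order. Solve the first one recursively, and solve a later one recursively only if it improves on the best profile found so far.

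The $h$th subgame is solved only if its optimal score is strictly the highest among the first $h$, which has probability at most $1/h$. The expected number of recursive calls is thus at most $1+\ln120<6$. If $T(m)$ is the largest expected cost for a game with at most $m$ columns, then $T(m)\le6T(m/7)+O(m\log m)$. Hence $T(m)=O(m\log m)$.

\emph{The deterministic algorithm.} We solve three problems. First we maximize $\min(U_1,U_2)$; call the maximum $p$. Then we maximize $U_1$ subject to $U_2\ge p$, and $U_2$ subject to $U_1\ge p$. The last two solutions both have $\min(U_1,U_2)=p$, and one of them maximizes $\max(U_1,U_2)$ among such profiles. That one is $b$-optimal.

Consider any of the three problems, and let $\theta^*$ be its optimal value. For a given $\theta$, whether $\theta<\theta^*$ is one of the questions of Lemma~\ref{lem:test}. We use the notation from the proof of that lemma, which now depends on $\theta$. Let $[l_j(t),r_j(t)]$ be the set of $\lambda\in[0,1]$ with $\lambda f_j(t)+(1-\lambda)g_j(t)\le0$, where $l_j(t)=2$ and $r_j(t)=-1$ if this set is empty. Select columns by three rules: maximize $l_j(t)$, minimize $r_j(t)$, and maximize $g_j(t)$. Ties go to the smaller index. Let $J(t)$ be the set of selected columns.

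Deleting the columns outside $J(t)$ changes neither $I(t)$ nor $\max_jg_j(t)$, so it does not change whether $t$ is blocked. Writing $\cJ(\theta)=\{J(t):t\in[0,1]\}$, we conclude:
\begin{itemize}
\item[($*$)] If $\theta<\theta^*$, then for some $J\in\cJ(\theta)$ the problem has a feasible solution of value greater than $\theta$ that uses only the columns in $J$.
\end{itemize}

We next describe how to compute $\cJ(\theta)$. Fix one of the rules. The set of $t$ at which it prefers column $j$ to column $j'$ is defined by a formula of constant length, so it has $O(1)$ boundary points. As $t$ increases, list the columns that the rule selects from a given set of $h\ge2$ columns, omitting immediate repetitions. Any two symbols alternate $O(1)$ times in this list. It is thus a Davenport--Schinzel sequence of constant order, and such a sequence has length $O(h\log h)$ \citep{SA95}. We store it as a list of labeled intervals, some of which may be single points. Each endpoint other than 0 and 1 is stored symbolically, as the $e$th boundary point for some pair $(j,j')$.

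Build these lists from the bottom up along a balanced binary tree over the columns. To merge two lists, sort their endpoints. On each cell of the common refinement, compare the two labels, which splits the cell into $O(1)$ pieces. Then join adjacent pieces that have the same label. At the root, one more sort overlays the lists for the three rules and gives $\cJ(\theta)$, which has $O(m\log m)$ members.

The lists on each of the $O(\log m)$ levels have total length $O(m\log m)$. We sort with the network of \citet{Bat68}, which has depth $O(\log^2m)$. The whole computation then consists of $O(\log^3m)$ rounds. Each round asks $O(m\log m)$ questions, which are determined by the answers in earlier rounds, and each question is a formula of constant length in $\theta$. The computation depends on $\theta$ only through the answers.

Following \citet{Meg83}, we run this computation without choosing $\theta$. We maintain bounds $\theta_-<\theta^*\le\theta_+$, initially $-\infty$ and $+\infty$, such that all answers so far are constant on $(\theta_-,\theta_+)$. In each round, the answers can change at only $O(m\log m)$ values of $\theta$. We sort these values and locate $\theta^*$ among them by binary search, using Lemma~\ref{lem:test}. This takes $O(m\log^2m)$ steps, and shrinks the interval to one on which the answers of the round are constant. The total cost is $O(m\log^5m)$.

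At the end we have a single family $\cJ$ that equals $\cJ(\theta)$ for all $\theta\in(\theta_-,\theta^*)$. Since $\cJ$ is finite, ($*$) implies that the value $\theta^*$ is attained on some $J\in\cJ$. Each $J$ has at most three columns, so we can solve all these subgames in $O(m\log m)$ steps and keep the best solution.
\end{proof}

\section{Proof of Theorem~\ref{thm:triangle}}\label{app:triangle}
\begin{restated}{Theorem}{thm:triangle}
An instance of the negative triangle problem can be converted in $O(n^2)$ steps into a $(2n+2)\times(2n+2)$ game, with $O(\log W)$-bit payoffs and $\BU=(0,0)$, that has a PCE iff there is a negative triangle.
\end{restated}
\begin{proof}
Let $\delta=1/(4W^2)$ and $\eta=\delta/72$. Put
\[
p_{ij}=1-\delta\bigl(w_1(i,j)+\tfrac12\bigr),\qquad q_{lj}=1+\delta w_2(l,j),\qquad r_{il}=1+\delta w_3(i,l).
\]
These numbers lie in $[\frac12,\frac32]$. If the triangle $(i,j,l)$ has total weight $w$, then $p_{ij}-q_{lj}r_{il}$ differs from $-\delta(w+\frac12)$ by at most $\delta^2W^2=\delta/4$. So it is at least $\delta/4$ if $w<0$, and it is negative if $w\ge0$.

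First define a $2n\times2n$ game with rows $R_i,R_l'$ and columns $C_j,C_l'$ by
\[
u(R_i,C_j)=(p_{ij},0),\quad u(R_i,C_l')=(-r_{il},0),\quad u(R_l',C_j)=(0,-q_{lj}),\quad u(R_l',C_l')=(0,1),
\]
and $u(R_l',C_{e}')=(0,0)$ for $e\ne l$.

Suppose that $(i,j,l)$ is a negative triangle. Let player 1 mix $R_i$ and $R_l'$ equally, and let player 2 mix $C_j$ and $C_l'$ in the ratio $1:t$, where $t=q_{lj}+\delta/12\le2$. Then
\[
U_1=\frac{p_{ij}-tr_{il}}{2(1+t)}\ge\frac{\delta/4-\delta/8}{6}\ge\eta,\qquad U_2=\frac{t-q_{lj}}{2(1+t)}\ge\eta.
\]
Suppose instead that there is no negative triangle. We claim that no profile $(x,y)$ gives both players a positive payoff. If $U_2>0$, then $y(C_l')>\sum_jq_{lj}y(C_j)$ for some $l$. Each row $R_i$ then gives player 1 at most $\sum_j(p_{ij}-q_{lj}r_{il})y(C_j)\le0$, and the other rows give her 0. So $U_1\le0$.

Now subtract $\eta$ from every payoff. All payoffs lie in $(-2,2)$. If there is a negative triangle, some profile has $U\ge(0,0)$. If not, every profile has $\min(U_1,U_2)\le-\eta$.

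It remains to fix the benchmarks. Let $Z=16/\eta$, and add two rows and two columns:
\[
\begin{array}{c|ccc}
&\text{old columns}&Y_1&Y_2\\ \hline
\text{old rows}&\text{as above}&(-2Z,2)&(-2Z,2)\\
X_1&(2,-2Z)&(0,-Z)&(-Z,-Z)\\
X_2&(2,-2Z)&(-Z,-Z)&(-Z,0)
\end{array}
\]
The new columns strictly dominate the old ones, and give player 1 at most 0. Since $Y_1$ is a best response to $X_1$, we have $\BU_1=0$. In the same way, using $(X_2,Y_2)$, we have $\BU_2=0$. So a negative triangle gives a PCE.

Finally, suppose that there is no negative triangle but $s$ is a PCE. Let $\mu$ be the probability that $s$ leads to a new cell. The payoffs in a new cell sum to at most $-Z$, so $0\le U_1(s)+U_2(s)\le4-\mu Z$, and $\mu\le\eta/4$. Conditional on an old cell, the players still randomize independently. Hence some player gets at most $-(1-\mu)\eta+2\mu\le-\eta+3\mu<0$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
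\begin{restated}{Lemma}{lem:cert}
Fix $k$ and $c\ge1$.
(a) Given $G\in\cG(k,1,c)$ and $i$, a low-dimensional formula defining $V_i$ can be computed in polynomial time.
(b) Given $G\in\cG(k,2,c)$, $i$, and a string $w$, one can compute in polynomial time a low-dimensional formula defining a set $V_{i,w}$, in such a way that $V_i$ is the union of the sets $V_{i,w}$ over the strings $w$ of a polynomially bounded length.
\end{restated}
\begin{proof}
Ranks can be computed by Gaussian elimination. For a player $j$ of rank at most $c$, let $B_j$ be a set of at most $c$ actions whose slices span those of all her actions. Replacing a strategy by another with the same slice changes no payoff, whatever the others do. It therefore preserves both membership in $E_i$ and the value of $U_i$. By Carath\'eodory's theorem, a player of rank at most $r$ can thus be assumed to use at most $r+1$ actions.

\emph{Part (a).} Say that players $2,\dots,k$ have rank at most $c$. Each entry of the slice of $a_1$ is a linear combination, with coefficients independent of $a_1$, of the entries with $a_{-1}\in B_2\times\dots\times B_k$. So every player, including player 1, has rank at most $r=kc^{k-1}$. Hence $v\in V_i$ iff $v=U_i(s)$ for some $s\in E_i$ in which each player uses at most $r+1$ actions. As in Lemma~\ref{lem:search}, this is expressed by a disjunction over polynomially many choices of supports, with $k(r+1)$ quantified variables.

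\emph{Part (b).} Say that players $3,\dots,k$ have rank at most $c$. Write a profile as $(x,y,z)$, where $z=(s_3,\dots,s_k)$. A string $w$ specifies three things. The first is a set of at most $c+1$ actions for each player $j\ge3$; we regard the probabilities of these actions as the variables describing $z$. The second is a list of $|A_1|$ linear equations in $x$, each of one of the forms
\[
\textstyle\sum_ax_a=1,\qquad x_a=0,\qquad U_2(x,a_2,z)=U_2(x,a_2',z),\qquad x_a=\xi_e,
\]
where $\xi_1,\dots,\xi_{kc}$ are new variables. The third is a similar list of $|A_2|$ equations in $y$, with the roles of players 1 and 2 exchanged and with new variables $\zeta_1,\dots,\zeta_{kc}$. All this takes polynomially many bits. For a string that is not of this form, let $V_{i,w}=\emptyset$.

Let $D_1(z)$ and $D_2(z)$ be the determinants of the two square systems. Where both are nonzero, Cramer's rule gives $x$ and $y$ as rational functions of $(z,\xi,\zeta)$. Let $V_{i,w}$ be the set of $v$ such that, for some $(z,\xi,\zeta)$, we have $D_1(z)D_2(z)\ne0$, the resulting $(x,y,z)$ is a strategy profile in $E_i$, and $U_i(x,y,z)=v$. By definition, $V_{i,w}\subseteq V_i$.

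The determinants in Cramer's rule are polynomials of polynomially bounded degree in a constant number of variables. They can be computed in polynomial time by evaluation and interpolation. Each condition on $(x,y,z)$ is affine in $x$ and affine in $y$, so multiplying it by $(D_1D_2)^2$ makes it polynomial. This gives a low-dimensional formula for $V_{i,w}$.

It remains to show that every $v\in V_i$ lies in some $V_{i,w}$. Choose $(x,y,z)\in E_i$ with $U_i(x,y,z)=v$, such that each player $j\ge3$ uses at most $c+1$ actions. Consider the polytope of all $x'\in\R^{A_1}$ satisfying the following:
\begin{enumerate}
\item[(i)] $x'\ge0$, $\sum_ax_a'=1$, and $x_a'=0$ whenever $x_a=0$;
\item[(ii)] if $i\ne2$, then $U_2(x',a_2,z)\ge U_2(x',a_2',z)$ for all $a_2$ in the support of $y$ and all $a_2'\in A_2$;
\item[(iii)] $U_i(x',y,z)=v$, and $U_j(x',y,a_j,z_{-j})=U_j(x,y,a_j,z_{-j})$ for all $j\ge3$ and $a_j\in B_j$.
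\end{enumerate}
It contains $x$, so it has a vertex $x'$. We check that $(x',y,z)\in E_i$. If $i\ne1$, then player 1 still best responds, since by (i) she uses only actions that she used before. If $i\ne2$, then player 2 best responds by (ii). For $j\ge3$, the equations in (iii) extend from $B_j$ to all of $A_j$ by linearity. So each action of $j$ earns what it did before, and her best responses are unchanged.

Since $x'$ is a vertex, $|A_1|$ linearly independent constraints are tight at $x'$. There are at most $(k-2)c+1\le kc$ constraints in (iii). So we can choose at least $|A_1|-kc$ linearly independent tight constraints from (i) and (ii). As equations, these have the first three forms above. Their coefficient vectors can be extended to a basis of $\R^{A_1}$ by at most $kc$ coordinate vectors. For each such coordinate $a$, add an equation $x_a=\xi_e$ with a fresh index $e$, and give $\xi_e$ the value $x_a'$. We obtain a system of the permitted kind that is nonsingular at $z$ and has the solution $x'$.

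Now apply the same argument to player 2, starting from $(x',y,z)$. It gives a strategy $y'$ that is the unique solution of a system of the permitted kind, with $(x',y',z)\in E_i$ and $U_i(x',y',z)=v$. The system for $x'$ does not involve $y$, so it is unaffected. If $w$ records the supports in $z$ and these two systems, then $v\in V_{i,w}$.
\end{proof}

\end{document}
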